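\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\En}{\mathsf{E}}

\begin{document}

\title{Counting binary signals of small Fourier ratio\\ on finite abelian groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the signals $f:G\to\{-1,1\}$ whose Fourier ratio lies between $r$ and $2r$, where $G$ is any abelian group of sufficiently large order $N$. For $3\leq r\leq\exp((\log N)^{1/16})$, the logarithm of their number is
$$
r^2\log N+r\log\#\{\text{subgroups of }G\},
$$
up to absolute constant factors. The two terms come from changing the sign on about $r^2$ points and on about $r$ cosets.

On the cube the range is wider. For large $n$ and $3\leq r\leq 2^{n^{1/4}}$, there are $2^{\Theta(r^2n+rn^2)}$ Boolean functions of $n$ variables with spectral norm at most $r$. The classical upper bound is $2^{O(r^2n^2)}$.

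We deduce that a nonempty set $B\subset{\mathbb F}_2^n$ of Wiener norm $r$ spans a subspace of dimension $O(r^2+r\log|B|)$. Neither term can be omitted.
\end{abstract}

\section{Introduction}

Let $G$ be a finite abelian group of order $N\geq2$. The Fourier transform of a signal $f:G\to{\mathbb C}$ is
$$
\widehat f(\chi)=N^{-1/2}\sum_{x\in G}f(x)\overline{\chi(x)},\qquad \chi\in\widehat G,
$$
and the Fourier ratio of a nonzero signal is
$$
FR(f)=\frac{\|\widehat f\|_1}{\|\widehat f\|_2}.
$$
Small values of this ratio lead to efficient approximation, recovery and learning \cite{AldalehEtAl,BursteinIosevichKrause,BursteinIosevichNathan}. Iosevich, Hovhannisyan, Keyshams and Vagharshakyan \cite{IHKV} proved that the unit vectors on ${\mathbb Z}_N$ with $r\leq FR(f)\leq2r$ have metric entropy of order $r^2\log(eN/r^2)$ at each small fixed scale. They interpret $r^2$ as an effective dimension. Their entropy proof uses only unitarity, so it gives the same answer on every group.

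We ask how many bits are needed to describe a binary signal of given Fourier ratio with no error at all. That is, we ask for the cardinality of
$$
{\mathcal B}(G,r)=\left\lbrace f:G\to\{-1,1\}:\ r\leq FR(f)\leq2r\right\rbrace .
$$
After normalization this is a covering problem at scale $N^{-1/2}$, where the upper bound of \cite{IHKV} is weaker than the trivial one. For such signals $FR(f)$ equals the Wiener norm, which is called the spectral norm when $G={\mathbb F}_2^n$. The question is therefore also a counting version of Cohen's idempotent theorem.

There are two simple ways to produce a binary signal with Fourier ratio $O(r)$. Starting from the constant signal, one may change the sign at any $r^2$ points, or on any $r$ disjoint cosets of subgroups. Put
$$
\sigma=\log\#\{\text{subgroups of }G\}.
$$
Our main result says that these two constructions account for the entropy of the whole layer. If $N$ is sufficiently large and $3\leq r\leq\exp((\log N)^{1/16})$, then
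\begin{equation}\label{main-intro}
\log|{\mathcal B}(G,r)|\asymp r^2\log N+r\sigma,
\end{equation}
with absolute implied constants. For $G={\mathbb F}_2^n$ the exponent $1/16$ improves to $1/4$. For all $r\geq1$, the upper bound holds with an additional term $r^2\log^{16}(2+r)$. We do not determine the order of magnitude when this term dominates.

Within these ranges, \eqref{main-intro} gives
$$
\log|{\mathcal B}({\mathbb Z}_N,r)|\asymp r^2\log N,
\qquad
\log|{\mathcal B}({\mathbb F}_p^n,r)|\asymp (r^2n+rn^2)\log p .
$$
Indeed, ${\mathbb Z}_N$ has at most $N$ subgroups, while ${\mathbb F}_p^n$ has between $p^{\lfloor n^2/4\rfloor}$ and $p^{n^2}$. Thus the effective dimension for lossless description depends on the group. It is $r^2$ on cyclic groups and $r^2+rn$ on ${\mathbb F}_p^n$.

Two earlier methods give upper bounds for this count. The sampling argument of Bruck and Smolensky \cite{BruckSmolensky} writes $f$ as the sign of a combination of $O(r^2\log N)$ characters, and gives
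$$
\log|{\mathcal B}(G,r)|\leq Cr^2\log^2N .
$$
The quantitative idempotent theorem of Green and Sanders \cite{GreenSanders}, with the bounds of \cite{SandersCohen}, writes $f$ as a signed sum of indicators of cosets. It gives $\exp(r^{4+o(1)})(\log N+\sigma)$. The first estimate ignores the structure of $G$, and the second is far from polynomial in $r$. On the cube, \eqref{main-intro} improves the first by a factor of order $\min\{r,n\}$. The parallel problem of counting sets with a small sumset was studied by Green \cite{Green}, who also found a difference between cyclic groups and the cube; see \cite{CDM} for recent work.

Our arguments also give two statements about individual sets. If a nonempty set $B\subset{\mathbb F}_2^n$ has Wiener norm $r$, then
$$
\dim\operatorname{span}B\leq C\left(r^2+r\log|B|\right).
$$
The standard argument based on Rudin's inequality gives $Cr^2\log(2|B|)$; see \cite{Bedert} for its use in the integers. Next, suppose that $B\subset G$ has additive energy at least $|B|^3/K$. Shkredov and Yekhanin \cite{ShkredovYekhanin} found a subset with energy at least $c|B|^3/K$ in the $\{-1,0,1\}$-span of $O(K\log(2|B|))$ elements. We reduce the number of elements to $O(K+\sqrt K\log|B|)$.

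The proof begins by reducing the count to the metric entropy of signals concentrated in both space and frequency. The level sets of such a signal have large additive energy, with $K$ of order $r^2$. A theorem of Reiher and Schoen \cite{ReiherSchoen} splits most of a level set into $O(\sqrt K)$ pieces of small doubling, and each piece costs one subgroup. Freiman-type theorems then cover each piece by translates of a coset progression. There are far too many translates to list them one by one. The main new step shows that short signed sums of only $O(K)$ random elements locate nearly all of them.

Random sampling was used to study spans of large spectra by Bateman and Katz \cite{BatemanKatz} and by Bloom \cite{Bloom}. A related square-root bound, on the frequency side, is Sanyal's theorem on Fourier dimension \cite{Sanyal}. Replacing structured sets by a small family of approximating sets is also the strategy of Alon and Pham \cite{AlonPham}.

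The paper is arranged as follows. Lemmas \ref{expansion} and \ref{reach} contain the random generation argument, and Lemma \ref{containers} turns it into a covering statement. Theorem \ref{concentrated} bounds the entropy of doubly concentrated signals. The count \eqref{main-intro} is Theorem \ref{main}, and the dimension bounds are Theorems \ref{dimension} and \ref{energy-span}.

\section{Definitions}

Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants, and $C_\epsilon$ may depend on $\epsilon$. All $\ell^p$ norms use counting measure. The Wiener norm is
$$
\|f\|_W=N^{-1/2}\|\widehat f\|_1 .
$$
It satisfies $\|f\|_\infty\leq\|f\|_W\leq\|f\|_2$, and $\|f\|_W=FR(f)$ when $|f|=1$ everywhere. The Wiener norm of a set is that of its indicator. Every coset has Wiener norm $1$.

The additive energy $\En(B)$ is the number of solutions of $x_1+x_2=x_3+x_4$ in $B$. A \emph{representation} of $x$ in $B$ is a triple $(y_1,y_2,y_3)\in B^3$ with $x=y_1+y_2-y_3$. Deleting from $B$ an element with $D$ representations destroys at most $4D$ solutions. A nonempty set $B$ is \emph{$K$-rich} if each of its elements has at least $|B|^2/K$ representations in $B$.

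For $s,s'>0$, let $U_\epsilon(s,s')$ consist of the signals $h$ with $\|h\|_2\leq1$ for which there are $T\subset G$ and $\Lambda\subset\widehat G$ satisfying
$$
|T|\leq s,\qquad |\Lambda|\leq s',\qquad
\|h1_{T^c}\|_2\leq\epsilon,\qquad \|\widehat h1_{\Lambda^c}\|_2\leq\epsilon .
$$
This is concentration in the sense of Donoho and Stark \cite{DonohoStark}. We write $N_\delta({\mathcal F})$ for the least size of a $\delta$-net of ${\mathcal F}$ in $\ell^2$.

Finally, set $\theta=1$ if $G$ is isomorphic to some ${\mathbb F}_2^n$, and $\theta=7$ otherwise. Define
$$
\Phi(\rho)=\rho^2\log N+\rho\sigma+\rho^2\log^{2\theta+2}(2+\rho).
$$
Since $\widehat G$ is isomorphic to $G$, both groups have the same function $\Phi$.

\section{Auxiliary results}

The first lemma strengthens the truncation lemma of \cite{IHKV} by summing over all scales. It is a form of Stechkin's inequality; see \cite{DeVore}.

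\begin{lemma}\label{truncation}
For $a\in{\mathbb C}^N$, let $\lambda(a,\delta)$ be the least size of a set $S$ with $\|a1_{S^c}\|_2\leq\delta$. Then, for every $\delta>0$,
$$
\sum_{k\geq0}2^k\delta\sqrt{\lambda(a,2^k\delta)}\leq4\|a\|_1 .
$$
\end{lemma}

\begin{proof}
Write the non-increasing rearrangement of $|a|$ as $a^*=\sum_jc_j1_{\{1,\dots,j\}}$, where $c_j\geq0$ and $\sum_jjc_j=\|a\|_1$. By the triangle inequality,
$$
e_m:=\Big(\sum_{i>m}(a_i^*)^2\Big)^{1/2}\leq\sum_{j>m}c_j\sqrt j .
$$
We have $m<\lambda(a,u)$ exactly when $e_m>u$. Since $\sqrt\lambda\leq\sum_{0\leq m<\lambda}(m+1)^{-1/2}$, the sum in the statement is at most
$$
\sum_{m\geq0}\frac{2e_m}{\sqrt{m+1}}
\leq2\sum_jc_j\sqrt j\sum_{0\leq m<j}\frac1{\sqrt{m+1}}
\leq4\sum_jjc_j .
$$
\end{proof}

\begin{lemma}\label{level-energy}
If $|g|\geq1$ on $B\subset G$, then $|B|^4\leq\|g\|_W^2\|g\|_2^2\,\En(B)$.
\end{lemma}

\begin{proof}
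Let $u=g/|g|$ on $B$ and $u=0$ elsewhere. By Parseval's identity and H\"older's inequality,
$$
|B|\leq|\langle\widehat g,\widehat u\rangle|
\leq\|\widehat g\|_1^{1/2}\|\widehat g\|_2^{1/2}\|\widehat u\|_4 .
$$
Take fourth powers and use $N\|\widehat u\|_4^4=\|u*u\|_2^2\leq\En(B)$.
\end{proof}

We quote three theorems from additive combinatorics. In each of them $B\subset G$ is nonempty, $K\geq1$ and $L\geq2$.

\begin{enumerate}
\item[(A)] (Reiher and Schoen \cite{ReiherSchoen}.) If $\En(B)\geq|B|^3/K$, there is $B'\subset B$ with $|B'|\geq|B|/(2\sqrt K)$ and $|B'-B'|\leq CK^4|B'|$.

\item[(B)] (Sanders \cite[Theorem 1.1]{SandersBR}.) If $|B-B|\leq L|B|$, then $2B-2B$ contains a coset progression
$$
P=x_0+H+\{l_1x_1+\dots+l_dx_d:\ 0\leq l_i<L_i\},
$$
where $H$ is a subgroup, $d\leq C\log^6L$ and $|P|\geq\exp(-C\log^7L)|B|$.

\item[(C)] (Gowers, Green, Manners and Tao \cite{GGMT}.) If $G={\mathbb F}_2^n$ and $|B+B|\leq L|B|$, then $B$ is covered by at most $2L^{12}$ cosets of a subgroup of order at most $|B|$.
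\end{enumerate}

\begin{lemma}\label{cells}
For each $L\geq2$ there is a family ${\mathcal Q}_L$ of subsets of $G$ with
$$
\log|{\mathcal Q}_L|\leq\sigma+C\log^6L\,\log N
$$
and the following property. Every nonempty $B$ with $|B-B|\leq L|B|$ can be partitioned into at most $\exp(C\log^\theta L)$ cells, so that a single $Q\in{\mathcal Q}_L$ with $|Q|\leq L^{16}|B|$ contains $Z-Z$ for every cell $Z$. If $G={\mathbb F}_2^n$, then $Q$ is a subgroup of order at most $|B|$.
\end{lemma}

\begin{proof}
For ${\mathbb F}_2^n$ this is (C). Otherwise take $P$ from (B). The Pl\"unnecke--Ruzsa inequalities \cite{TaoVu} give $|iB-jB|\leq L^{i+j}|B|$, so $|B+P|\leq L^5|B|$. Choose a maximal $X\subset B$ for which the sets $x+P$, $x\in X$, are disjoint. Then
$$
|X|\leq\frac{|B+P|}{|P|}\leq\exp(C\log^7L),\qquad B\subset X+P-P .
$$
Partition $B$ according to this covering, and put $Q=2P-2P\subset8B-8B$. The set $Q$ is determined by $H$, the elements $x_1,\dots,x_d$, and the lengths $L_i$, which may be taken to be at most $N$. This bounds $|{\mathcal Q}_L|$.
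\end{proof}

The number of cells is much larger than the number of group elements that we can afford to record. The next two lemmas deal with this. The first says that $O(\sqrt K)$ random elements of a $K$-rich set suffice to double a given small subset.

\begin{lemma}[Expansion]\label{expansion}
There is an absolute constant $C_1$ with the following property. Let $B$ be $K$-rich, let $t=\lceil C_1\sqrt K\rceil$, and let $Z\subset B$ satisfy $0<|Z|\leq|B|/(16t^2)$. Choose $a_1,\dots,a_t,b_1,\dots,b_t$ independently and uniformly from $B$. With probability at least $1/2$, at least $2|Z|$ elements of $B$ have the form $\pm z\pm a_i\pm b_j$ with $z\in Z$.
\end{lemma}

\begin{proof}
Put $D=\lceil|B|^2/K\rceil$, and for each $z\in Z$ fix $D$ representations of $z$. Any two entries of a representation determine the third. Call an entry \emph{heavy} if its value occurs in that position in more than $\sqrt{6D}$ of these representations. Each position has at most $\sqrt{D/6}$ heavy values. Hence at most $3\cdot D/6=D/2$ representations have two or more heavy entries. It follows that there is a position $p(z)$ such that, in at least $D/6$ representations, neither of the other two entries is heavy.

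Pass to a set $Z'\subset Z$ with $|Z'|\geq|Z|/3$ on which $p(z)$ is constant. For $z\in Z'$, let ${\mathcal G}_z\subset B\times B$ be the bipartite graph formed by those pairs of non-heavy entries. It has at least $D/6$ edges, and its maximum degree satisfies
$$
\Delta_z\leq\sqrt{6D}\leq6\sqrt{|{\mathcal G}_z|}.
$$
For $(a,b)\in{\mathcal G}_z$, the remaining entry is an element
$$
\phi(z,a,b)=\pm z\pm a\pm b
$$
of $B$, where the signs are the same for all $z\in Z'$.

Call $(z,i,j)$ an \emph{incidence} if $z\in Z'$ and $(a_i,b_j)\in{\mathcal G}_z$. The number $X_z$ of incidences with first entry $z$ has mean
$$
\mu_z=\frac{t^2|{\mathcal G}_z|}{|B|^2}\geq\frac{C_1^2}6 .
$$
The events for $(i,j)$ and $(i',j')$ are independent unless $i=i'$ or $j=j'$. Therefore
$$
\operatorname{Var}X_z\leq\mu_z\left(1+\frac{2t\Delta_z}{|B|}\right)\leq\mu_z\left(1+12\sqrt{\mu_z}\right).
$$
For large $C_1$ this gives ${\mathbb E}|X_z-\mu_z|\leq\mu_z/8$. Put $\mu=\sum_{z\in Z'}\mu_z$. By Markov's inequality, there are at least $\mu/2$ incidences with probability at least $3/4$.

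Call an incidence $(z,i,j)$ \emph{repeated} if $\phi(z,a_i,b_j)=\phi(z',a_{i'},b_{j'})$ for some $z'\in Z'$ and $(i',j')\neq(i,j)$. Condition on $a_i$ and $b_j$. At least one of $a_{i'},b_{j'}$ is still uniform and independent of the other, so each such equation has probability at most $1/|B|$. The expected number of repeated incidences is thus at most
$$
\mu\,\frac{t^2|Z|}{|B|}\leq\frac\mu{16}.
$$
Their number is at most $\mu/4$ with probability at least $3/4$.

With probability at least $1/2$, then, at least $\mu/4$ incidences are not repeated. They give distinct values of $\phi$, because $\phi$ is injective in $z$ when $(i,j)$ is fixed. Finally, $\mu/4\geq C_1^2|Z|/72\geq2|Z|$.
\end{proof}

\begin{lemma}\label{reach}
Let $B$ be $K$-rich, let $M\geq1$ and $0<\eta\leq1$, and take $t$ as in Lemma \ref{expansion}. Put
$$
J=\lceil C\log(2M/\eta)\rceil,\qquad q=\lceil16t^2\log(2/\eta)\rceil,
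$$
with $C$ sufficiently large. Choose $q$ points $y_1,\dots,y_q$ and $2J$ lists of $t$ points, all independently and uniformly from $B$. Let $S_i$ consist of $0$, the points of the $i$-th list, and their negatives. Define
$$
R=\{\pm y_1,\dots,\pm y_q\}+S_1+\dots+S_{2J}.
$$
Then each fixed $Z\subset B$ with $|Z|\geq|B|/M$ meets $R$ with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
Define an increasing sequence of sets by
$$
Z_0=Z,\qquad Z_l=B\cap\big((Z_{l-1}\cup(-Z_{l-1}))+S_{2l-1}+S_{2l}\big).
$$
Call step $l$ successful if $|Z_{l-1}|>|B|/(16t^2)$ or $|Z_l|\geq2|Z_{l-1}|$. By Lemma \ref{expansion}, each step succeeds with probability at least $1/2$, conditionally on the earlier steps. By the binomial tail bound, more than $\log_2M$ steps succeed with probability at least $1-\eta/2$. These steps cannot all be doublings, so in that event $|Z_J|>|B|/(16t^2)$.

Given this, the points $y_1,\dots,y_q$ all miss $Z_J$ with probability at most $\eta/2$. If $y_i\in Z_J$, then $y_i\in\pm z+S_1+\dots+S_{2J}$ for some $z\in Z$. The sets $S_l$ are symmetric, so $z\in R$.
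\end{proof}

\begin{lemma}[Containers]\label{containers}
Let $K\geq2$, $1/K\leq\eta\leq1$ and $s\geq1$. There is a family ${\mathcal V}$ of subsets of $G$, each of size at most $s\exp(C\log^{\theta+1}K)$, with
$$
\log|{\mathcal V}|\leq CK\log(2/\eta)\log N+2\sqrt K\,\sigma
$$
and the following property. Suppose that $|B|\leq s$, and that every $B'\subset B$ with $|B'|\geq\eta s$ has $\En(B')\geq s^3/K$. Then $|B\setminus V|\leq4\eta s$ for some $V\in{\mathcal V}$.

If $G={\mathbb F}_2^n$, then $\sigma$ may be replaced by $\log_2(2s)\log N$.
\end{lemma}

\begin{proof}
We include the empty set in ${\mathcal V}$, so we may assume that $|B|>4\eta s$.

Let $B'\subset B$ have size at least $\eta s$. Apply (A) to $B'$ with the parameter $K|B'|^3/s^3$, which lies in $[1,K]$. We obtain a subset of size at least
$$
\frac{s^{3/2}}{2\sqrt{K|B'|}}\geq\frac s{2\sqrt K}
$$
whose difference set is at most $L=CK^4$ times as large. Removing such subsets one after another gives disjoint sets $B_1,\dots,B_m$, with $m\leq2\sqrt K$, that cover all but at most $\eta s$ elements of $B$. Lemma \ref{cells} provides sets $Q_1,\dots,Q_m\in{\mathcal Q}_L$ and divides the $B_i$ into a total of at most $M_0=\exp(C\log^\theta K)$ cells.

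Now start again from $B$, and repeatedly delete any element with fewer than $s^2/(4K)$ representations in the current set. Fewer than $s^3/K$ solutions are destroyed in total. In particular the set of deleted elements has energy less than $s^3/K$, so it has fewer than $\eta s$ elements. The remaining set $B^*$ is nonempty and $4K$-rich.

Intersect the cells with $B^*$, and discard the intersections of size less than $\eta s/M_0$. This loses at most $\eta s$ further elements. Apply Lemma \ref{reach} to $B^*$ with $M=KM_0$. The expected total size of the remaining cells that miss $R$ is at most $\eta s$. Fix a choice of $R$ for which this bound holds. A cell of $B_i$ that meets $R$ lies in $R+Q_i$. Hence
$$
V=R+(Q_1\cup\dots\cup Q_m)
$$
contains all but at most $4\eta s$ elements of $B$.

Let ${\mathcal V}$ contain all sets obtained in this way. Here $t\leq C\sqrt K$, $J\leq C\log^\theta K$ and $q\leq CK\log(2/\eta)$, so
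$$
|V|\leq2q(2t+1)^{2J}\cdot2\sqrt K\,L^{16}s\leq s\exp(C\log^{\theta+1}K).
$$
The set $V$ is determined by $q+2tJ$ group elements and at most $2\sqrt K$ members of ${\mathcal Q}_L$. Since $\sqrt K\log^7K\leq CK$, this gives the bound on $|{\mathcal V}|$. In ${\mathbb F}_2^n$ each $Q_i$ is a subgroup with at most $\log_2s$ generators, which gives the last assertion.
\end{proof}

\section{Main entropy theorems}

We first treat a single scale. The proof applies Lemma \ref{containers} on both sides of the Fourier transform and then uses Maurey's sampling method. As in \cite{HavivRegev}, the random approximation is allowed to fail on a small set.

\begin{theorem}\label{concentrated}
Let $0<\epsilon\leq1/2$, let $s,s'>0$, and put $\rho=\sqrt{ss'/N}$. Then
$$
\log N_{60\epsilon}\big(U_\epsilon(s,s')\big)\leq C_\epsilon\Phi(\rho).
$$
If $\rho\leq\epsilon$, the left side is zero.
\end{theorem}

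\begin{proof}
For each $h\in U_\epsilon(s,s')$ fix sets $T$ and $\Lambda$ as in the definition, and define $g$ by $\widehat g=\widehat h1_\Lambda$. Then
$$
\|g\|_2\leq1,\qquad \|g-h\|_2\leq\epsilon,\qquad
\|g\|_\infty\leq\|g\|_W\leq\sqrt{s'/N}=\rho/\sqrt s .
$$
In particular $\|h\|_2\leq\|g1_T\|_2+2\epsilon\leq\rho+2\epsilon$. This settles the case $\rho\leq\epsilon$, and we assume from now on that $\rho>\epsilon$.

\medskip
\noindent\emph{Step 1: locating the signal and its spectrum.}
For $l\geq0$ put
$$
\tau_l=\frac{2^l\epsilon}{\sqrt s},\qquad s_l=\tau_l^{-2},\qquad
\eta_l=2^{-l/4}\epsilon^2,\qquad K_l=2^{-l}\rho^2\epsilon^{-10}.
$$
The level set $B_l=\{|g|\geq\tau_l\}$ has at most $s_l$ elements. It is empty unless $s_l\geq1$ and $2^l\leq\rho/\epsilon$, and we consider only such $l$. For these, $K_l\geq\eta_l^{-4}$. Lemma \ref{level-energy}, applied to $g/\tau_l$, shows that every subset of $B_l$ of size at least $\eta_ls_l$ has energy at least
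$$
\frac{(\eta_ls_l)^4}{(2^{-l}\rho/\epsilon)^2s_l}=\frac{s_l^3}{K_l}.
$$
Lemma \ref{containers} therefore gives a container $V_l$ with $|B_l\setminus V_l|\leq4\eta_ls_l$. Let $V=\bigcup_lV_l$. Splitting according to the size of $|g|$, we get
$$
\|g1_{V^c}\|_2^2
\leq s\tau_0^2+\|g1_{T^c}\|_2^2+\sum_l\tau_{l+1}^2\cdot4\eta_ls_l
\leq5\epsilon^2+16\sum_l\eta_l\leq(11\epsilon)^2 .
$$
Thus, with $\kappa=C_\epsilon\log^{\theta+1}(2+\rho)\geq1$,
\begin{equation}\label{physical}
\|h1_{V^c}\|_2\leq12\epsilon,\qquad |V|\leq e^\kappa s .
\end{equation}
Since $\sum_lK_l\log(2/\eta_l)\leq C_\epsilon\rho^2$ and $\sum_l\sqrt{K_l}\leq C_\epsilon\rho$, the logarithm of the number of possible sets $V$ is at most
\begin{equation}\label{number-containers}
C_\epsilon\left(\rho^2\log N+\rho\sigma\right).
\end{equation}

The function $\widehat h$ belongs to the class $U_\epsilon(s',s)$ on $\widehat G$. The same argument gives a set $\Gamma\subset\widehat G$, from a family obeying the same bound \eqref{number-containers}, with
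$$
\|\widehat h1_{\Gamma^c}\|_2\leq12\epsilon,\qquad |\Gamma|\leq e^\kappa s' .
$$

\medskip
\noindent\emph{Step 2: signals with given $V$ and $\Gamma$.}
Fix $V$ and $\Gamma$, and consider the signals to which they were assigned. For each such $h$, define $h^\flat$ to be the inverse Fourier transform of $\psi=1_{\Lambda\cap\Gamma}\,\widehat{h1_T}$. Then
$$
\|h-h^\flat\|_2\leq14\epsilon,\qquad \|\psi\|_1\leq\sqrt{s'},\qquad
\|\psi\|_\infty\leq\sqrt{s/N}=\rho/\sqrt{s'} .
$$
Let $\Omega$ consist of the zero function and the functions $\omega\chi$, where $\omega\in\{\pm1,\pm i\}$ and $\chi\in\Gamma$. Define a probability measure on $\Omega$ by
$$
P_h(\omega\chi)=\frac{\big(\operatorname{Re}\,\overline\omega\psi(\chi)\big)_+}{2\sqrt{s'}},
$$
with the remaining mass at zero. If $X$ has law $P_h$, then $h^\flat=(2\rho/\sqrt s)\,{\mathbb E}X$. Let $P_*$ give mass $1/2$ to zero and mass $1/(8e^\kappa s')$ to every other element of $\Omega$. This measure is independent of $h$, has total mass at most $1$, and satisfies
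\begin{equation}\label{domination}
P_h\leq(2+4\rho e^\kappa)P_* .
\end{equation}

Take $m=\lceil128\kappa\rho^2/\epsilon^2\rceil$ independent copies $X_1,\dots,X_m$ of $X$, and put
$$
Y=\frac{2\rho}{m\sqrt s}\sum_{j=1}^mX_j,\qquad
\beta=\frac{ms}{16\rho^2}\geq\frac{8\kappa s}{\epsilon^2}.
$$
Hoeffding's inequality gives ${\mathbb P}(|Y(x)-h^\flat(x)|>u)\leq4e^{-\beta u^2}$ for every $x$. Integrating this bound and using \eqref{physical}, we obtain
$$
{\mathbb E}\sum_{x\in V}\big(|Y(x)-h^\flat(x)|-\tau_0\big)_+^2
\leq e^\kappa s\cdot\frac4\beta\,e^{-\beta\tau_0^2}\leq\frac{\epsilon^2}2 .
$$
Call a point of $\Omega^m$ \emph{good for $h$} if the sum over $V$ is at most $\epsilon^2$. The good points have $P_h^{\otimes m}$-measure at least $1/2$. By \eqref{domination}, they have $P_*^{\otimes m}$-measure at least $\frac12(2+4\rho e^\kappa)^{-m}$.

Suppose that one point is good for both $h_1$ and $h_2$, whose sets of concentration are $T_1$ and $T_2$. Put $V'=V\cap(T_1\cup T_2)$. Then
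$$
\|(h_1^\flat-h_2^\flat)1_{V'}\|_2\leq2\tau_0\sqrt{2s}+2\epsilon\leq5\epsilon .
$$
Each $h_j$ has norm at most $13\epsilon$ outside $V'$. Consequently
$$
\|h_1-h_2\|_2\leq(5+28+26)\epsilon<60\epsilon .
$$
The members of a $60\epsilon$-separated family therefore have disjoint sets of good points. Such a family has at most
$$
2(2+4\rho e^\kappa)^m\leq\exp(C_\epsilon\rho^2\kappa^2)
$$
members. A maximal separated family is a net. Taking the union of these nets over all pairs $(V,\Gamma)$ proves the theorem.
\end{proof}

There are about $\log N$ scales between the diameter of our class and the distance between its closest members, and we cannot pay $\Phi(r)$ at each one. Lemma \ref{truncation} shows that the parameters at the different scales add up to $O(r)$.

\begin{theorem}\label{main}
For every finite abelian group $G$ of order $N\geq2$ and every $r\geq1$,
$$
\log\#\left\lbrace f:G\to{\mathbb Z}:\ \|f\|_W\leq r\right\rbrace
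\leq C\left(r^2\log N+r\sigma+r^2\log^{2\theta+2}(2+r)\right).
$$
Moreover, if $N$ exceeds an absolute constant and $3\leq r\leq\exp\big((\log N)^{1/(2\theta+2)}\big)$, then
$$
c\left(r^2\log N+r\sigma\right)\leq\log|{\mathcal B}(G,r)|\leq C\left(r^2\log N+r\sigma\right).
$$
In this range the same two bounds hold for the class of all $f:G\to\{-1,1\}$ with $FR(f)\leq r$.
\end{theorem}

\begin{proof}
We begin with the upper bound. Fix $\epsilon=1/240$ and $k_1=\lceil\log_2(2r\sqrt N)\rceil$. Since $\|f\|_\infty\leq r$, the class of integer-valued signals in the statement has diameter at most $2^{k_1}$. Define the \emph{profile} of $f$ to be the sequence
$$
n_k=\left\lfloor\frac{2^k}\epsilon\sqrt{\frac{2\lambda(\widehat f,2^{k-1}\epsilon)}N}\right\rfloor,
\qquad 0\leq k\leq k_1 .
$$
Lemma \ref{truncation} and the bound $\|\widehat f\|_1\leq r\sqrt N$ give
\begin{equation}\label{budget}
\sum_kn_k\leq Cr .
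\end{equation}
There are at most $(k_1+2)^{Cr}\leq\exp(Cr^2\log N)$ profiles, so we may fix one.

Let ${\mathcal S}$ be a nonempty set of signals with this profile and with diameter at most $2^k$. Choose $f_0\in{\mathcal S}$. For $f\in{\mathcal S}$ put $h=2^{-k}(f-f_0)$, so that $\|h\|_2\leq1$. Because $f-f_0$ is integer-valued, $h$ is supported on at most $4^k$ points. Each of $\widehat f$ and $\widehat{f_0}$ has norm at most $2^{k-1}\epsilon$ outside a set of size at most $s'/2$, where
$$
s'=4^{-k}\epsilon^2(n_k+1)^2N .
$$
Hence $h\in U_\epsilon(4^k,s')$, and the parameter of this class is $\rho=\epsilon(n_k+1)$.

Since $60\epsilon=1/4$, Theorem \ref{concentrated} divides ${\mathcal S}$ into at most $\exp(C\Phi(n_k))$ sets of diameter at most $2^{k-1}$. Indeed, $\rho\leq n_k$ if $n_k\geq1$, while $\rho=\epsilon$ and one set suffices if $n_k=0$. Carry out this division for $k=k_1,\dots,0$. The final sets have diameter at most $1/2$, so they are singletons. The function $\Phi(\rho)/\rho$ is nondecreasing. By \eqref{budget}, the logarithm of the number of final sets is therefore at most
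$$
C\sum_k\Phi(n_k)\leq C\,\Phi\Big(\sum_kn_k\Big)\leq C\,\Phi(r).
$$
This proves the first assertion. In the range of the second, $\log^{2\theta+2}(2+2r)\leq C\log N$, so the remaining upper bounds follow.

We turn to the lower bound. Put $r_0=(r-1)/2\geq1$, and let $e^X$ be the number of sets $B\subset G$ with $\|1_B\|_W\leq r_0$. Each gives a signal $1-2\cdot1_B$ with Fourier ratio at most $r$. All sets of size $\lfloor r_0^2\rfloor$ qualify. Since $r\leq N^{1/4}$ for large $N$,
\begin{equation}\label{points}
X\geq cr^2\log N .
\end{equation}

Next choose a chain $G=G_0\supset G_1\supset\dots\supset G_\ell$ of subgroups with successive prime indices, stopping as soon as $[G:G_\ell]\geq r_0$. Then $\ell\leq\lceil\log_2r_0\rceil\leq r_0$. Each subgroup $H$ of $G$ is generated by $H\cap G_\ell$ and at most $\ell$ further elements. Thus $G_\ell$ has at least $e^\sigma N^{-\ell}$ subgroups. Fix points $x_1,\dots,x_{\lfloor r_0\rfloor}$ in distinct cosets of $G_\ell$. As the $H_i$ range over the subgroups of $G_\ell$, the disjoint unions $\bigcup_i(x_i+H_i)$ are distinct and have Wiener norm at most $r_0$. Hence
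$$
X\geq\lfloor r_0\rfloor\sigma-r_0^2\log N .
$$
Together with \eqref{points}, this gives $X\geq c(r^2\log N+r\sigma)$.

It remains to move these signals into the layer ${\mathcal B}(G,r)$. Fix $S\subset G$ with $|S|=\lceil3r^2\rceil$, and let $f$ be a binary signal with $\|f\|_W\leq r$. Let $\xi$ consist of independent random signs on $S$ and zeros elsewhere. By symmetry and Khintchine's inequality,
$$
{\mathbb E}\|f1_{S^c}+\xi\|_W\geq{\mathbb E}\|\xi\|_W\geq\sqrt{|S|/3}\geq r .
$$
Some change of signs on $S$ therefore raises the norm to at least $r$. Make these changes one at a time. Each alters the nor m by at most $2$, so the first signal with norm at least $r$ lies in ${\mathcal B}(G,r)$. The resulting map is at most $2^{|S|}$-to-one. It follows that $\log|{\mathcal B}(G,r)|\geq X-Cr^2$, which suffices for large $N$.
\end{proof}

\section{Additive dimension via entropy}

A set that spans a space of large dimension has many linear copies in a larger cube. Counting these copies bounds the dimension.

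\begin{theorem}\label{dimension}
If $B\subset{\mathbb F}_2^n$ is nonempty and $\|1_B\|_W\leq r$, then
$$
\dim\operatorname{span}B\leq C\left(r^2+r\log|B|\right).
$$
\end{theorem}

\begin{proof}
Note that $r\geq1$. Let $d$ be the dimension, and let $G={\mathbb F}_2^m$ and $N=2^m$, where $m$ will tend to infinity. For large $m$ there are at least $N^d/2$ injective linear maps from $\operatorname{span}B$ to $G$. They preserve the Wiener norm, and each image of $B$ arises from at most $|B|!$ of them.

We count the images by repeating the proof of Theorem \ref{main}. Their indicators form a class of diameter at most $\sqrt{2|B|}$. We may therefore choose $k_1$ with $4^{k_1}\leq8|B|$, and the number of profiles is bounded independently of $m$. Theorem \ref{concentrated} is then used only with $\epsilon=1/240$, $s\leq8|B|$ and $\rho\leq Cr$.

For these parameters, the last assertion of Lemma \ref{containers} improves \eqref{number-containers} to
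$$
C\left(\rho^2+\rho\log(2|B|)\right)\log N .
$$
The set $\Gamma$ and Step 2 are not needed. By \eqref{physical}, a $60\epsilon$-separated family of signals with the same $V$ restricts to a $36\epsilon$-separated subset of the unit ball of $\ell^2(V)$. Its size is at most $C^{|V|}$, which is bounded independently of $m$. Summing over the scales with \eqref{budget}, we obtain
$$
d\log N\leq C\left(r^2+r\log(2|B|)\right)\log N+O_{|B|,r}(1).
$$
Divide by $\log N$ and let $m\to\infty$.
\end{proof}

Both terms are necessary. For an integer $r$, a set of $r^2$ independent vectors has Wiener norm at most $r$. So does a disjoint union $B$ of $r$ cosets of independent subspaces of equal size, and its span has dimension at least $r\log_2(|B|/r)$.

If only the additive energy is controlled, Lemma \ref{reach} gives the corresponding statement in every finite abelian group.

\begin{theorem}\label{energy-span}
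Let $B\subset G$ be nonempty, with $\En(B)\geq|B|^3/K$. There are elements $x_1,\dots,x_d\in B$, not necessarily distinct, with
$$
d\leq C\left(K+\sqrt K\log|B|\right),
$$
such that the set $B'=B\cap\{\sum_i\varepsilon_ix_i:\ \varepsilon_i\in\{-1,0,1\}\}$ satisfies $\En(B')\geq|B|^3/(4K)$.
\end{theorem}

\begin{proof}
Repeatedly delete elements with fewer than $|B|^2/(8K)$ representations in the current set. What remains is an $8K$-rich set $B^*$ with $\En(B^*)\geq|B|^3/(2K)$. Apply Lemma \ref{reach} to $B^*$ with $M=|B|$ and $\eta=1/8$. Every element of $B^*$ lies in $R$ with probability at least $7/8$, so every additive quadruple of $B^*$ lies in $R$ with probability at least $1/2$. Thus $\En(B^*\cap R)\geq|B|^3/(4K)$ for some choice of $R$. Take the $x_i$ to be the $q+2tJ$ sampled points.
\end{proof}

\section{Conclusion and future work}

In the range of Theorem \ref{main}, the cost of describing a binary signal of Fourier ratio $r$ is, up to a constant factor, that of naming $r^2$ points and $r$ subgroups. The first term is the effective dimension found in \cite{IHKV}. The second cannot be seen at a fixed covering scale. We close with three questions.

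\begin{enumerate}
\item \textbf{Large Fourier ratio.} For which groups does the order $r^2\log(eN/r^2)+r\sigma$ persist up to $r=c\sqrt N$? Our argument loses the factor $\kappa^2$ in Step 2 of Theorem \ref{concentrated}. The case of the cube shows that polynomial Freiman--Ruzsa bounds alone do not remove this loss.

\item \textbf{Typical structure.} Suppose that $r$ is much smaller than $n$. Does a uniformly chosen subset of ${\mathbb F}_2^n$ with Wiener norm at most $r$ typically differ from a Boolean combination of $O(r)$ cosets in only $O(r^2)$ points?

\item \textbf{Algorithms.} Our description of a signal is not constructive. Can a lossless code of length $O(r^2\log N+r\sigma)$ be computed and decoded in time polynomial in $N$?
\end{enumerate}

\end{document}
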